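\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{policy}{Policy}

\begin{document}

\title{A Short Proof of Minimax Optimality in\\ Functional Sequential Treatment Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ subjects are assigned, one at a time, to $K$ treatments that are ranked by a Lipschitz functional of their unknown outcome distributions. Kock, Preinerstorfer and Veliyev showed that a functional version of the anytime MOSS policy has expected regret $O(\sqrt{Kn})$, and that no policy has a better rate in $n$. We give a short proof of this theorem, for the same policy and its whole parameter range, and with a smaller constant in the upper bound. The sample size of the best treatment is a stopping time, so the amount by which this treatment is underestimated can be bounded by a telescoping sum. This replaces the maximal inequality and the peeling argument of earlier proofs. The lower bound comes from the pigeonhole principle and a comparison of two coins. The other three theorems in the main text of their paper are recovered in a few lines each.
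\end{abstract}

\section{Introduction}

A policy maker who treats subjects sequentially must learn which treatment is best while assigning as few subjects as possible to inferior ones. When treatments are ranked by their mean outcome, this is the multi-armed bandit problem. Its minimax regret with $K$ treatments and $n\geq K$ subjects has order $\sqrt{Kn}$. The lower bound is due to \cite{auer95}, and it is attained by the MOSS policy of \cite{moss} and by the anytime version of \cite{dp}; cf.~\cite{ls} for an overview. \cite{kpv}, henceforth KPV, rank treatments by a general functional of the outcome distribution, such as a quantile or a welfare measure. Their main result, Theorems~4.2 and~4.3 in that paper, is that the minimax rate is still $\sqrt n$, and that their F-aMOSS policy attains it for every value $\beta>1/4$ of its tuning parameter. The purpose of this paper is to prove that result more simply.

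The hard step in the analysis of a MOSS-type policy is to bound how far the index of the best treatment falls below its true value. The standard approach bounds this shortfall simultaneously over all sample sizes. One cuts the sample sizes into geometric blocks (``peeling'') and applies a maximal inequality on each block. This is done in \cite{moss}, \cite{mg}, Chapter~9 of \cite{ls}, and the streamlined analysis of \cite{ghms}. The recent work of \cite{zamir} also rests on a bound that is uniform in the sample size. For general functionals, the only proof we know of is that of KPV, who adapt the argument of \cite{ghms}. It requires:
\begin{itemize}
\item a maximal inequality for empirical cdfs, derived from a reverse submartingale, Doob's inequality and an exponential moment bound;
\item a peeling argument, with a block ratio tuned to $\beta$ through the Lambert function.
\end{itemize}

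Our \emph{first contribution} is a proof of the upper bound that needs neither ingredient (cf.~Theorem~\ref{thm:moss}). The shortfall matters only at the sample size that the policy actually uses, and this is a stopping time. Lemma~\ref{lem:tel} bounds the expected shortfall at any bounded stopping time by a sum of fixed-sample quantities, and Lemma~\ref{lem:rad} bounds that sum by one Gaussian integral. These two lemmas and Appendix~\ref{app:moss} make up the proof. Its only non-elementary input is the Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM) inequality for a fixed sample size, which KPV use as well.

Our \emph{second contribution} is a short proof of the lower bound (cf.~Theorem~\ref{thm:lb}). It uses no continuity of the functional and no divergence computation along the adaptively collected data. The same lemma yields the lower bounds of KPV for explore-then-commit policies (cf.~Theorem~\ref{thm:etclb}).

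For completeness we also prove their upper bounds for the empirical-success and F-UCB policies (Theorems~\ref{thm:etcub} and~\ref{thm:ucb}). These two proofs are condensed standard arguments, and we claim no new idea for them. No result of KPV is used in any proof.

\section{Setting and assumptions}\label{sec:setup}

The setting is that of KPV. Subject $t$ has potential outcomes $Y_t=(Y_{1,t},\dots,Y_{K,t})\in[a,b]^K$. The vectors $Y_t$ are i.i.d., with arbitrary dependence between coordinates, and $Y_{i,t}$ has cdf $F^i$. An independent i.i.d.\ sequence $G_t$, with any fixed distribution, is available for randomization. A \emph{policy} $\pi$ assigns subject $t$ to a treatment $A_t\in\{1,\dots,K\}$, after which only $Y_{A_t,t}$ is observed. Here $A_t$ is a measurable function of the previously observed outcomes and of $G_1,\dots,G_t$. This function may depend on the horizon~$n$.

Let $D_{cdf}([a,b])$ be the set of cdfs of distributions on $[a,b]$. Given a functional $\T:D_{cdf}([a,b])\to\R$, fix a treatment $i^*$ maximizing $\T(F^i)$, and put $\Delta_i=\T(F^{i^*})-\T(F^i)$. The \emph{regret} is
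\[
R_n(\pi)=\sum_{t=1}^n\Delta_{A_t}.
\]
The cdfs $F^i$ belong to a non-empty set $\mathscr D\subseteq D_{cdf}([a,b])$. The upper bounds use the following condition, which combines Assumptions~2.2 and~2.6 of KPV.

\begin{assumption}\label{as:lip}
There is a $C>0$ such that $|\T(F)-\T(G)|\leq C\|F-G\|_\infty$ for all $F\in\mathscr D$ and $G\in D_{cdf}([a,b])$. Moreover, for every $s\in\N$, the value of $\T$ at the empirical cdf of $(x_1,\dots,x_s)\in[a,b]^s$ is a Borel function of that vector.
\end{assumption}

The lower bounds use their Assumption~3.3, without its Lipschitz requirement.

\begin{assumption}\label{as:line}
There are cdfs $H_1,H_2$ such that $J_\tau:=\tau H_1+(1-\tau)H_2\in\mathscr D$ for all $\tau\in[0,1]$, and $\gamma:=|\T(H_1)-\T(H_2)|>0$.
\end{assumption}

Under Assumption~\ref{as:line}, let $M_n(\pi)$ be the supremum of $\E[R_n(\pi)]$ over all distributions of $Y_t$ with marginals in $\{J_\tau:\tau\in[0,1]\}$.

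\subsection{Further notation and two standard facts}

Let $S_i(t)$ be the number of subjects among the first $t$ who receive treatment $i$. For the upper bounds we generate the data in the usual equivalent way; cf.~Section~4.6 of \cite{ls}. Take independent variables $X_{i,s}\sim F^i$, for $1\leq i\leq K$ and $s\in\N$, independent of the $G_t$. Give the outcome $X_{i,s}$ to the $s$-th subject who receives treatment $i$. The event that $(A_1,\dots,A_t)$ equals a given sequence, and on this event the first $t-1$ outcomes, are determined by $G_1,\dots,G_t$ and by entries other than the one given to subject $t$. Hence, just as in the original model, the $t$-th outcome has conditional cdf $F^{A_t}$ given the past and $G_t$. By induction, the assignments and the regret have the same distribution in both models.

Let $F_{i,s}$ be the empirical cdf of $X_{i,1},\dots,X_{i,s}$, and let $D_{i,s}=\|F_{i,s}-F^i\|_\infty$. Assumption~\ref{as:lip} gives
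\begin{equation}\label{eq:lip}
|\T(F_{i,s})-\T(F^i)|\leq CD_{i,s}\qquad\text{and}\qquad\Delta_i\leq C.
\end{equation}
The DKWM inequality (\citealp{massart}; see \citealp{reeve} for a short proof) states that, for any cdf $F^i$,
\begin{equation}\label{eq:dkw}
\P(D_{i,s}>x)\leq 2e^{-2sx^2}\qquad\text{for all }s\in\N\text{ and }x\geq0.
\end{equation}
Integrating over $x$ gives $\E D_{i,s}\leq\sqrt{\pi/(2s)}$. We write $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$.

\section{Explore-then-commit policies}\label{sec:etc}

We begin with policies that stop learning after an initial trial. The results of Section~\ref{sec:ucb} do not depend on this section.

\begin{definition}
A policy is an \emph{explore-then-commit policy} with parameter $\eta\in(0,1)$ if for every $n\geq K$ there is an $n_1=n_1(n)\in\{1,\dots,n\}$ such that:
\begin{enumerate}
\item $\E[S_i(n_1)]\geq\eta n_1$ for every $i$, whenever $F^1,\dots,F^K\in\mathscr D$;
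\item all subjects $t>n_1$ receive one treatment, which is a function of the first $n_1$ observed outcomes and randomizations.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:etclb}
Let $K=2$ and let Assumption~\ref{as:line} hold. For all $n\geq2$, every explore-then-commit policy $\pi$ with parameter $\eta$ satisfies
\[
M_n(\pi)\geq\frac{\gamma}{9}\,\eta^{1/3}n^{2/3}\qquad\text{and}\qquad M_n(\pi)\geq\frac{\gamma n}{24\sqrt{n_1(n)}}.
\]
\end{theorem}

The second bound is linear in $n$ when $n_1(\cdot)$ is bounded. Since $\eta<\eta^{1/3}<1$, both parts of Theorem~3.4 of KPV follow. The rate $n^{2/3}$ is attained by the following policy.

\begin{policy}[Empirical-success policy $\tilde\pi$]
Let $n_1=\min(K\lceil n^{2/3}\rceil,n)$. Assign subjects $1,\dots,n_1$ independently and uniformly at random. Assign all later subjects to the smallest maximizer of $\T(F_{i,S_i(n_1)})$ among the $i$ with $S_i(n_1)>0$.
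\end{policy}

\begin{theorem}\label{thm:etcub}
Let Assumption~\ref{as:lip} hold. Then $\E[R_n(\tilde\pi)]\leq4CKn^{2/3}$ for all $F^1,\dots,F^K\in\mathscr D$ and all $n\in\N$.
\end{theorem}

This is Theorem~3.5 of KPV with $4$ in place of $6$. For the mean functional, see Chapter~6 of \cite{ls}.

\section{Functional UCB-type policies and regret bounds}\label{sec:ucb}

KPV study two index policies, neither of which uses the horizon. The first extends the UCB1 policy of \cite{auer02}.

\begin{policy}[F-UCB policy $\hat\pi$, with $\beta>2$]
For $t\leq K$ let $A_t=t$. For $t>K$ let $A_t$ be the smallest maximizer over $i$ of
\[
\T(F_{i,S_i(t-1)})+C\sqrt{\beta\log(t)/(2S_i(t-1))}.
\]
\end{policy}

\begin{theorem}\label{thm:ucb}
Let Assumption~\ref{as:lip} hold. For all $F^1,\dots,F^K\in\mathscr D$ and all $n\in\N$,
\[
\E[R_n(\hat\pi)]\leq C\sqrt{Kn\bigl(2\beta\log n+\beta/(\beta-2)\bigr)}.
\]
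\end{theorem}

This implies Theorem~4.1 of KPV, in which the inner bracket is replaced by the larger quantity $(2\beta+\frac{\beta+2}{\beta-2})\max(\log n,1)$.

We now come to the main result, whose first half is a lower bound for all policies.

\begin{theorem}\label{thm:lb}
Let $K=2$ and let Assumption~\ref{as:line} hold. For every policy $\pi$, every distribution of the $G_t$, and all $n\in\N$,
\[
M_n(\pi)\geq\frac{\gamma}{24}\sqrt n.
\]
\end{theorem}

This is Theorem~4.2 of KPV, with the explicit constant $c_l=\gamma/24$. Both proofs use Le Cam's two-point method; cf.~Chapter~2 of \cite{tsybakov}. KPV work near a point at which $\tau\mapsto\T(J_\tau)$ has a non-zero derivative, and they bound the Kullback--Leibler divergence of the observed data by a chain rule and an inequality for mixtures. We instead pick two neighboring points of a grid by the pigeonhole principle, and reveal to the policy maker which of $H_1$ and $H_2$ generated each outcome. What is left is the classical problem of telling two coins apart.

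The second half of the main result removes the logarithm from Theorem~\ref{thm:ucb}. Put
\[
r(s,t)=\sqrt{\frac\beta s\log^+\Bigl(\frac t{Ks}\Bigr)},
\]
which is non-increasing in $s>0$ and non-decreasing in $t$.

\begin{policy}[F-aMOSS policy $\check\pi$, with $\beta>1/4$]
For $t\leq K$ let $A_t=t$. For $t\geq K$ let $A_{t+1}$ be the smallest maximizer over $i$ of the index
\[
\T(F_{i,S_i(t)})+Cr(S_i(t),t).
\]
\end{policy}

\begin{theorem}\label{thm:moss}
Let Assumption~\ref{as:lip} hold, let $\beta>1/4$, and put $\theta=1-1/(4\beta)$. For all $F^1,\dots,F^K\in\mathscr D$ and all $n\in\N$,
\[
\E[R_n(\check\pi)]\leq c(\beta)\,C\sqrt{Kn},\qquad\text{where}\quad c(\beta)=2+\sqrt{2\pi\beta}+\sqrt{8\pi}\,\theta^{-3/2}.
\]
\end{theorem}

\begin{remark}[Comparison of constants]
Theorem~4.3 of KPV has $\sqrt\pi\,(4.83+6.66\,d+\sqrt{2\beta})$ in place of $c(\beta)$, where
\[
d=\frac{(\beta w)^{1/2}}{1-(4\beta w)^{\frac12-\frac1{2w}}}
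\]
and $w\in(0,1)$ solves $we^w=e/(4\beta)$. Our constant is smaller for every $\beta>1/4$. Indeed, $4\beta w=e^{1-w}$, so that
\[
2d=\frac{e^{(1-w)/2}}{1-e^{-(1-w)^2/(2w)}}\geq\frac{2w}{(1-w)^2}\qquad\text{and}\qquad\theta=1-we^{w-1}\geq1-w.
\]
Hence $\theta^{-3/2}\leq(1-w)^{-2}\leq1+2d$, which gives $c(\beta)\leq\sqrt\pi\,(3.96+5.66\,d+\sqrt{2\beta})$. At $\beta=2.35/2$, where KPV report the value $32.5$, we have $c(\beta)<11.9$.
\end{remark}

The proof splits the regret into the underestimation of the best treatment and the overestimation of the assigned one. This decomposition, and the way the second part is summed, follow \cite{ghms} and KPV; see also \cite{bl} and \cite{mg}. The new step is the treatment of the first part in Lemma~\ref{lem:tel}. Telescoping a weighted submartingale is an old device. It underlies the inequalities of \cite{hr} and \cite{chow}, and our one-step bound is the convexity inequality behind the discrete Tanaka formula. We have not seen it used in the analysis of a MOSS-type policy. In related work, \cite{srr} bound the risk of adaptively stopped sample means, and \cite{mr} obtain time-uniform DKW inequalities from reverse submartingales.

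\section{Conclusion}

The minimax theorem of KPV follows from the fixed-sample DKWM inequality and elementary arguments. The analysis of F-aMOSS does not need a deviation bound that holds for all sample sizes at once. A bound in expectation at a stopping time suffices, is easier to prove, and here gives a better constant.

\appendix

\section{Auxiliary results}

In the first two lemmas, $X_1,X_2,\dots$ have cdf $F$ and are adapted to a filtration $(\mathcal F_s)$, with $X_{s+1}$ independent of $\mathcal F_s$. We write $F_s$ for the empirical cdf of $X_1,\dots,X_s$, and $D_s=\|F_s-F\|_\infty$. Finally, $\sigma\geq1$ is a bounded stopping time for $(\mathcal F_s)$.

\begin{lemma}\label{lem:tel}
For all real numbers $r_1\geq r_2\geq\dots\geq0$,
\begin{equation}\label{eq:tel}
\E(D_\sigma-r_\sigma)^+\leq\sum_{s=1}^\infty\frac{\E[D_s\ind\{D_s>r_s\}]}{s+1}.
\end{equation}
\end{lemma}

\begin{proof}
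For each $x$, almost surely,
\[
\E[D_{s+1}\mid\mathcal F_s]\geq\bigl|\E[F_{s+1}(x)-F(x)\mid\mathcal F_s]\bigr|=\frac s{s+1}|F_s(x)-F(x)|.
\]
Taking the supremum over rational $x$, which suffices by right-continuity, gives
\begin{equation}\label{eq:drift}
\E[D_s-D_{s+1}\mid\mathcal F_s]\leq\frac{D_s}{s+1}.
\end{equation}
Put $V_s=(D_s-r_s)^+$. If $D_s\leq r_s$, then $V_s=0\leq V_{s+1}$. Otherwise $V_s=D_s-r_s$, while $V_{s+1}\geq D_{s+1}-r_s$. In both cases
\[
V_s-V_{s+1}\leq(D_s-D_{s+1})\ind\{D_s>r_s\}.
\]
Let $N$ be an integer upper bound for $\sigma$. Summing over $\sigma\leq s<N$, and using $V_N\leq D_N$, we get
\[
V_\sigma\leq D_N+\sum_{s=1}^{N-1}(D_s-D_{s+1})\ind\{\sigma\leq s,\ D_s>r_s\}.
\]
The $s$-th indicator is $\mathcal F_s$-measurable. By \eqref{eq:drift}, the expectation of the $s$-th summand is therefore at most the $s$-th term in \eqref{eq:tel}. As $N\to\infty$, $\E D_N\to0$ by \eqref{eq:dkw}.
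\end{proof}

\begin{lemma}\label{lem:rad}
Let $u>0$, $\beta>1/4$, $\theta=1-1/(4\beta)$ and $r_s=\sqrt{\beta\log^+(u/s)/s}$. Then
\[
\E(D_\sigma-r_\sigma)^+\leq\frac{\kappa}{\sqrt u},\qquad\text{where}\quad\kappa=\sqrt{2\pi}\,\theta^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $W$ have density $4we^{-2w^2}$ on $(0,\infty)$. Then \eqref{eq:dkw} says that $\P(\sqrt sD_s>w)\leq2\P(W>w)$ for all $w\geq0$. Writing expectations as integrals of tail probabilities, we obtain
\[
\E[D_s\ind\{D_s>r_s\}]\leq\frac2{\sqrt s}\E\bigl[W\ind\{W>\sqrt s\,r_s\}\bigr]=\frac2{\sqrt s}\E\bigl[W\ind\{s>ue^{-W^2/\beta}\}\bigr].
\]
Since $\frac1{(s+1)\sqrt s}\leq\frac2{\sqrt s}-\frac2{\sqrt{s+1}}$, we have $\sum_{s>v}\frac1{(s+1)\sqrt s}\leq\frac2{\sqrt v}$ for every real $v>0$. Apply Lemma~\ref{lem:tel} and sum inside the expectation, with $v=ue^{-W^2/\beta}$:
\[
\E(D_\sigma-r_\sigma)^+\leq\frac4{\sqrt u}\E\bigl[We^{W^2/(2\beta)}\bigr]=\frac{16}{\sqrt u}\int_0^\infty w^2e^{-2\theta w^2}dw=\frac\kappa{\sqrt u}.\qedhere
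\]
\end{proof}

The last lemma is the source of all the lower bounds. It is stated in the original model of Section~\ref{sec:setup}.

\begin{lemma}\label{lem:lb}
Let $K=2$, let Assumption~\ref{as:line} hold, and let $m\in\N$. If the assignments $A_1,\dots,A_n$ of a policy $\pi$ are functions of $Y_1,\dots,Y_m$ and $G_1,\dots,G_n$ only, then $M_n(\pi)\geq\gamma n/(24\sqrt m)$.
\end{lemma}

\begin{proof}
Let $k=\lceil5\sqrt m\rceil\leq6\sqrt m$ and $\varepsilon=\pi/(2k)$. The points $\sin^2(j\varepsilon)$, $j=0,\dots,k$, run from $0$ to $1$. Hence two neighbors among them, labeled $p$ and $q$ in a suitable order, satisfy
\[
\T(J_p)-\T(J_q)\geq\gamma/k.
\]
By the addition formula for the cosine, $\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\varepsilon$.

Let the coordinates of $Y_t$ be independent, with cdfs $(J_p,J_q)$ under $\P$ and $(J_q,J_p)$ under $\Q$. Generate a draw from $J_\tau$ by tossing a coin with success probability $\tau$, and then drawing from $H_1$ or $H_2$ accordingly. Let $f$ and $g$ be the probability mass functions, under $\P$ and $\Q$, of the $2m$ coins behind $Y_1,\dots,Y_m$. By independence, $\sum\sqrt{fg}=\cos^{2m}\varepsilon$. Given these coins, $A_t$ has the same distribution under $\P$ and $\Q$. The inequalities of Cauchy--Schwarz and Bernoulli now give
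\begin{align*}
|\P(A_t=1)-\Q(A_t=1)|&\leq\tfrac12\sum|f-g|\leq\tfrac12\|\sqrt f-\sqrt g\|_2\,\|\sqrt f+\sqrt g\|_2\\
&=\sqrt{1-\cos^{4m}\varepsilon}\leq\sqrt{2m}\,\sin\varepsilon\leq\frac{\pi}{\sqrt{50}}<\frac12.
\end{align*}
Thus $\P(A_t=2)+\Q(A_t=1)\geq1/2$ for every $t\leq n$. These are the probabilities of assigning the inferior treatment. So the two expected regrets add up to at least $\gamma n/(2k)$, and one of them is at least $\gamma n/(4k)$.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:etc} and~\ref{sec:ucb}}

Replacing $\T$ by $\T/C$ and $C$ by $1$ changes none of the three policies. We therefore take $C=1$ in the proofs of the upper bounds.

\subsection{Proofs of results in Section~\ref{sec:etc}}

\subsubsection{Proof of Theorem~\ref{thm:etclb}}

The second bound is Lemma~\ref{lem:lb} with $m=n_1$. The exploration condition for $(F^1,F^2)=(H_1,H_2)$ gives $M_n(\pi)\geq\gamma\eta n_1$. Multiplying this by the square of the second bound yields $M_n(\pi)^3\geq\gamma^3\eta n^2/24^2$, and $24^2<9^3$.\qed

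\subsubsection{Proof of Theorem~\ref{thm:etcub}}

The first $n_1$ subjects contribute at most $n_1\leq2Kn^{2/3}$. Suppose $n_1<n$, and put $N_i=S_i(n_1)$ and $D_{i,0}=1$. By \eqref{eq:lip}, the treatment $j$ chosen for the remaining subjects satisfies $\Delta_j\leq\sum_iD_{i,N_i}$, also when $N_{i^*}=0$. Each $N_i$ is binomial with parameters $n_1$ and $1/K$, so
\[
\E\frac1{N_i+1}=\int_0^1\Bigl(1-\frac{1-x}K\Bigr)^{n_1}dx\leq\frac K{n_1+1}\leq n^{-2/3}.
\]
Moreover, $N_i$ is independent of the $X_{i,s}$, and $\E D_{i,s}\leq2/\sqrt{s+1}$ for all $s\geq0$. Jensen's inequality gives $\E D_{i,N_i}\leq2n^{-1/3}$. Hence the remaining subjects contribute at most $2Kn^{2/3}$ in expectation.\qed

\subsection{Proofs of results in Section~\ref{sec:ucb}}

\subsubsection{Proof of Theorem~\ref{thm:ucb}}

We follow the idea of \cite{auer02}. Call $t\in\{K+1,\dots,n\}$ \emph{good} if $D_{i,s}\leq\sqrt{\beta\log(t)/(2s)}$ for all $i$ and all $s<t$, and \emph{bad} otherwise. By \eqref{eq:dkw}, the expected number of bad $t$ is at most $\sum_{t\geq2}2Kt^{1-\beta}\leq2K/(\beta-2)$. If $t$ is good and $A_t=i$, comparing the indices of $i$ and $i^*$ and using \eqref{eq:lip} gives $S_i(t-1)\Delta_i^2\leq2\beta\log n$. At the last such $t$, the count $S_i(t-1)$ is at least the number of such $t$, because of the initial assignment. Therefore
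\[
\E\sum_{t=1}^n\Delta_{A_t}^2\leq K+\frac{2K}{\beta-2}+2K\beta\log n,
\]
and the Cauchy--Schwarz inequality completes the proof.\qed

\subsubsection{Proof of Theorem~\ref{thm:lb}}

Apply Lemma~\ref{lem:lb} with $m=n$.\qed

\subsubsection{Proof of Theorem~\ref{thm:moss}}\label{app:moss}

If $n\leq K$, then $R_n(\check\pi)\leq n\leq\sqrt{Kn}$. So let $n>K$, and put $\delta=\sqrt{K/n}$. For $K\leq t<n$ define
\[
\sigma_t=S_{i^*}(t)\qquad\text{and}\qquad U_t=\bigl(D_{i^*,\sigma_t}-r(\sigma_t,t)\bigr)^+.
\]
By \eqref{eq:lip}, the index of $i^*$ after $t$ subjects is at least $\T(F^{i^*})-U_t$. If $A_{t+1}=i$ and $S_i(t)=s$, the index of $i$ is no smaller than that of $i^*$, and is at most $\T(F^i)+D_{i,s}+r(s,n)$. Hence
\[
\Delta_{A_{t+1}}\leq U_t+\delta+(D_{i,s}-\delta)^++r(s,n).
\]
Each pair $(i,s)$ arises for at most one $t$, and the first $K$ subjects contribute at most $K-1$. Thus
\begin{equation}\label{eq:dec}
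R_n(\check\pi)\leq K-1+\sum_{t=K}^{n-1}U_t+n\delta+\sum_{i=1}^K\sum_{s=1}^\infty(D_{i,s}-\delta)^++K\sum_{s=1}^\infty r(s,n).
\end{equation}

Let $\mathcal F_s$ be generated by $X_{i^*,1},\dots,X_{i^*,s}$ and by all $X_{j,l}$ with $j\neq i^*$ and $l\in\N$. These variables suffice to run the policy until it assigns $i^*$ for the $(s+1)$-th time, so they determine whether $\sigma_t\leq s$. Hence $\sigma_t\in\{1,\dots,t\}$ is a stopping time. Since $X_{i^*,s+1}$ is independent of $\mathcal F_s$, Lemma~\ref{lem:rad} with $u=t/K$ gives $\E U_t\leq\kappa\sqrt{K/t}$. As $\kappa\geq1$,
\[
K-1+\sum_{t=K}^{n-1}\E U_t\leq\kappa\sum_{t=1}^{n-1}\sqrt{K/t}\leq2\kappa\sqrt{Kn}.
\]
Next, by \eqref{eq:dkw} and the geometric series,
\[
\sum_{s=1}^\infty\E(D_{i,s}-\delta)^+\leq\int_\delta^\infty\frac{2\,dx}{e^{2x^2}-1}\leq\int_\delta^\infty\frac{dx}{x^2}=\frac1\delta.
\]
Finally, by monotonicity and the substitution $x=(n/K)e^{-y}$,
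\[
\sum_{s=1}^\infty r(s,n)\leq\int_0^{n/K}r(x,n)\,dx=\sqrt{\frac{\beta n}K}\int_0^\infty\sqrt y\,e^{-y/2}dy=\sqrt{\frac{2\pi\beta n}K}.
\]
Take expectations in \eqref{eq:dec} and insert these three bounds. Since $n\delta+K/\delta=2\sqrt{Kn}$,
\[
\E[R_n(\check\pi)]\leq\bigl(2\kappa+2+\sqrt{2\pi\beta}\bigr)\sqrt{Kn}=c(\beta)\sqrt{Kn},
\]
which is the claimed bound.\qed

\end{document}
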